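# When Is the Wasserstein Transform a Ricci Flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Transform with local truncation (LT-WT) replaces the distance between two points by the $\ell^p$-Wasserstein distance between their $\varepsilon$-balls. On a Riemannian manifold, one application agrees to leading order with a time step of the Ricci flow, so the iteration has been interpreted as a discrete Ricci flow. We decide whether this interpretation holds on every homogeneous manifold. For $1<p<\infty$, lengths converge to those of the Ricci flow at rate $O(\varepsilon)$, on every compact interval of existence. For $p=1$, convergence to the Ricci flow fails unless the manifold is Euclidean space. The leading defect is the squared norm of the Jacobi operator, and it can make the geometry non-Riemannian. We also find the true limit for $p=1$ on spheres and hyperbolic spaces. Spheres collapse as under mean curvature flow, and hyperbolic spaces expand like $t^{1/3}$.

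## 1 Introduction

Denoising methods are usually run many times in succession, so their effect depends on how small changes accumulate. The Wasserstein Transform (Mémoli et al., 2019; Jin et al., 2018) is such a method. Its local truncation version assigns to each point $x$ the normalized measure $m_x$ on its $\varepsilon$-ball, and takes $d_{\mathrm W,p}(m_x,m_y)$ as the new distance. The next step uses this new distance both to form the balls and to price transport.

For nearby points of an $n$-dimensional Riemannian manifold, separated in the unit direction $v$, Ollivier (2009) proved that
$$d_{\mathrm W,1}(m_x,m_y)\approx d(x,y)\bigl(1-\tau\,\mathrm{Ric}(v,v)\bigr),\qquad \tau:=\frac{\varepsilon^2}{2(n+2)}.\tag{1}$$
The Ricci flow has the same effect in time $\tau$. Jin et al. (2018, Section 4.1) therefore propose to view LT-WT with $p=1$ as a discrete Ricci flow. We ask whether the agreement survives iteration: *do $t/\tau$ steps of LT-WT approximate the Ricci flow at time $t$?*

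The unit circle shows that they need not. It is stationary under the Ricci flow, and the first step changes no distance below $\pi-2\varepsilon$. Nevertheless, for $p=1$ it collapses to a point after about $4.36\,\varepsilon^{-2}$ steps. For $p=2$, its length after that many steps is still $2\pi+O(\varepsilon)$.

We answer the question for all homogeneous manifolds. These are a natural class for it: LT-WT never updates its reference measure, and homogeneity keeps that measure uniform, as (1) requires. Our results are as follows.

1. For $1<p<\infty$, LT-WT follows the Ricci flow (Theorem 2).
2. For $p=1$, it does so only on $\mathbb R^n$ (Theorem 5). A unit vector $v$ becomes shorter than the Ricci flow predicts, by $t^2\operatorname{tr}(J_v^2)$ to leading order, where $J_v$ is the Jacobi operator (Theorem 3).
3. For $p=1$ on spheres and hyperbolic spaces, the iteration can be solved exactly, and its limit is a time-changed heat flow (Theorem 7).

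**Related work.** McCann and Topping (2010) related the Ricci flow to Wasserstein contraction. Gigli and Mantegazza (2014) pulled back the $\ell^2$-Wasserstein metric by the heat kernel and obtained Riemannian metrics tangent to the Ricci flow. Gang (2026) computed the second-order discrepancy of those metrics, which is the closest result to Theorem 3. His discrepancy is a quadratic form produced by one transform with a fixed kernel. Ours need not be quadratic, and it persists as the step size tends to zero although the kernel is updated at every step. Li and Münch (2024) proved long-time convergence of Ollivier's flow with surgery on finite graphs, where no continuum limit is taken.

We use several known ideas. Reflection couplings are due to Lindvall and Rogers (1986) and Kendall (1986); for their optimality see Kuwada (2007) and Hsu and Sturm (2013). Kuwada and Sturm (2013) used them to construct time-dependent concave costs that are monotone under a fixed heat flow. The preference of concave costs for a few long moves is classical (Gangbo and McCann, 1996). Our barrier arguments are in the spirit of Barles and Souganidis (1991), with the added difficulty that the balls depend on the unknown distance.

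**Organization of the paper.** Section 2 fixes notation. Section 3 compares LT-WT with the Ricci flow, and Section 4 treats spheres and hyperbolic spaces. The longer proofs are in Section 5.

## 2 Preliminaries

### 2.1 Basic concepts about homogeneous manifolds

Throughout, $(M,g_0)$ is a connected Riemannian manifold of dimension $n\ge1$ whose isometry group $G$ acts transitively. It need not be compact. Its volume measure is $\alpha$.

The equation $\partial_tg=-2\,\mathrm{Ric}_g$ is an ODE on the space of $G$-invariant metrics. Let $g(t)$, $t\in[0,T_{\max})$, be its solution starting at $g_0$, and let $D_t$ be the geodesic distance of $g(t)$. The volume of $g(t)$ is a constant multiple of $\alpha$.

For $v\in TM$, let $J_v=\mathrm{Rm}_{g_0}(\cdot,v)v$ be the Jacobi operator, and put
$$q(v):=\operatorname{tr}(J_v^2).$$
This nonnegative quartic form vanishes identically exactly when $M$ is flat. A flat homogeneous manifold is the product of a Euclidean space and a flat torus (Wolf, 2011, Theorem 2.7.1).

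### 2.2 The iterated Wasserstein Transform

Fix $\varepsilon>0$ and $p\in[1,\infty)$. Starting from $d_0=D_0$, LT-WT$p$ is the iteration
$$m^k_x=\frac{\alpha|_{B^{d_k}_\varepsilon(x)}}{\alpha(B^{d_k}_\varepsilon(x))},\qquad d_{k+1}(x,y)=\inf\bigl(\mathbb E\,d_k(X,Y)^p\bigr)^{1/p}.$$
Balls are closed, and the infimum is over couplings $(X,Y)$ of $m_x^k$ and $m_y^k$. Each $d_k$ is a $G$-invariant pseudodistance. A step is defined whenever $d_k$ is continuous and its $\varepsilon$-balls are compact, which our proofs verify inductively. We keep $\tau$ as in (1).

**Definition 1.** LT-WT$p$ *follows the Ricci flow on $[0,T]$* if, for each $t\in[0,T]$, the $d_{\lfloor t/\tau\rfloor}$-length of every smooth curve $[0,1]\to M$ tends to its $g(t)$-length as $\varepsilon\to0$.

We compare lengths because $d_k$ need not be a length metric.

## 3 LT-WT and the Ricci flow

### 3.1 Convergence for $p>1$

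**Theorem 2 (Convergence).** *Let $1<p<\infty$ and $T<T_{\max}$. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $t=k\tau\le T$,*
$$|d_k-D_t|\le C(\varepsilon+D_t)\,D_t\quad\text{on }M\times M.$$
*In particular, $d_k$-lengths and $g(t)$-lengths agree up to a factor $1+O(\varepsilon)$.*

### 3.2 The defect for $p=1$

**Theorem 3 (Second-order defect).** *Let $p=1$. There are $C,t_0,s_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $t=k\tau\le t_0$. Let $y=\exp^{g_0}_x(sv)$, where $|v|_{g_0}=1$ and $0\le s\le s_0$. Then*
$$\Bigl|\,d_k(x,y)-D_t(x,y)+q(v)\Bigl(t^2s+\frac{ts^3}{12}\Bigr)\Bigr|\le Cs\,\bigl(t^{5/2}+s^5+\varepsilon\bigr).$$

Let $\eta:[0,l]\to M$ be a smooth curve of unit $g_0$-speed. Summing over fine partitions gives
$$\operatorname{length}_{d_k}(\eta)=\operatorname{length}_{g(t)}(\eta)-t^2\int_0^l q(\eta')+O\bigl(l\,(t^{5/2}+\varepsilon)\bigr).\tag{2}$$

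**Remark (Interpretation).** The term $-q\,ts^3/12$ makes the distance concave along geodesics. It has no direct effect on lengths, but it changes the best coupling from a parallel one to a reflection. Under reflection, the separation $s$ diffuses with generator $4\partial_s^2$. Applied to the cubic term this gives $-2q\,ts$, whose time integral is the defect $-q\,t^2s$. For $p>1$, the convexity of $s^p$ near zero prevents this feedback.

**Corollary 4 (Loss of the Riemannian structure).** *Let $p=1$, and suppose that $q(v)/|v|^2$ is not a quadratic form. There is $c>0$ such that, for all small $t=k\tau>0$ with $\varepsilon\le t^{5/2}$, no Riemannian metric reproduces all $d_k$-lengths within a factor $1\pm ct^2$.*

*Proof.* Suppose $\hat g$ does. Applying (2) to short geodesics gives
$$q(v)=\frac{g(t)(v,v)-\hat g(v,v)}{2t^2}+O(c+t^{1/2})$$
on a $g_0$-unit sphere. But $q$ has positive uniform distance from the quadratic forms on that sphere. This is a contradiction for small $c$ and $t$. ∎

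For example, on $S^2\times S^2$ we have $q(v_1,v_2)=|v_1|^4+|v_2|^4$, and the corollary applies. The Ricci flow only rescales this space.

**Theorem 5 (Dichotomy).** *Let $1\le p<\infty$ and $0<T<T_{\max}$. LT-WT$p$ follows the Ricci flow on $[0,T]$ if and only if $p>1$ or $M$ is Euclidean space.*

## 4 LT-WT1 on spheres and hyperbolic spaces

Let $p=1$, and let $M$ be the unit sphere $S^n$ ($n\ge1$) or the hyperbolic space $\mathbb H^n$ of curvature $-1$ ($n\ge2$). Let $\beta$ be the signed distance to a fixed equator or hyperplane. A *profile* is a continuous odd function of $\beta$, which we also view as a function on $M$. Let $\mathsf A_\theta$ denote averaging over geodesic balls of radius $\theta$. It maps profiles to profiles.

**Proposition 6 (Exact solution).** *For all $k$ we have $d_k=2f_k(D_0/2)$, where*
$$f_0=\beta,\qquad f_{k+1}=\mathsf A_{\theta_k}f_k,\qquad \theta_k=\max\{\theta\le\operatorname{diam}M:\ 2f_k(\theta/2)\le\varepsilon\}.$$

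To describe the limit, put
$$F_s=e^{s\Delta}\beta,\qquad a(s)=\partial_\beta F_s(0),\qquad t(s)=\int_0^sa(u)^2\,du,$$
and let $s(t)$ be the inverse of $t(s)$.

**Theorem 7 (The limiting flow).** *Let $d^{(t)}:=2F_{s(t)}(D_0/2)$. For every $t<t(\infty)$,*
$$\sup_{x\ne y}\frac{|d_{\lfloor t/\tau\rfloor}(x,y)-d^{(t)}(x,y)|}{D_0(x,y)}\to0\qquad(\varepsilon\to0).$$

1. *On $S^n$, the iterates vanish after a finite number $N_\varepsilon$ of steps, and $\tau N_\varepsilon\to T_n:=t(\infty)<\infty$. We have $T_n>\frac1{2n}$, and $T_n<\frac1{2(n-1)}$ if $n\ge2$. Moreover,*
$$\frac{d^{(t)}(x,y)}{\sqrt{2n(T_n-t)}}\to\|x-y\|_{\mathbb R^{n+1}}\qquad(t\uparrow T_n).$$
2. *On $\mathbb H^n$ we have $t(\infty)=\infty$. With $K_n=(n-1)/\int_0^\infty\cosh^{1-n}u\,du$, the length factor satisfies $a(s(t))\sim(3K_nt)^{1/3}$, and*
$$\frac{d^{(t)}(x,y)}{(3K_nt)^{1/3}}\to2\int_0^{D_0(x,y)/2}\cosh^{1-n}u\,du\qquad(t\to\infty).$$

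The unit sphere vanishes at time $\frac1{2n}$ under mean curvature flow and at time $\frac1{2(n-1)}$ under Ricci flow. LT-WT1 lies strictly between the two. Its final asymptotics are those of a sphere moving by mean curvature in $\mathbb R^{n+1}$, with the ambient distance. On $\mathbb H^n$, the Ricci flow would expand lengths like $t^{1/2}$.

**Example (The circle).** On $S^1$, the function $\partial_\beta F_s$ solves the heat equation on $(-\frac\pi2,\frac\pi2)$ with initial value $1$ and zero boundary values. Hence $a(s)<1$ for $s>0$. By separation of variables, $T_1$ is the central value of the Dirichlet solution of $-\Delta w=1$ on a square of side $\pi$. Thus $T_1\approx0.727$ and $\varepsilon^2N_\varepsilon\to6T_1\approx4.36$.

**Remark (Scope).** For $p=1$ on other homogeneous manifolds, we do not prove that a limit exists. Theorem 3 holds for the iterates themselves, and hence for every subsequential limit. We make no claim about non-homogeneous manifolds.

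## 5 Relegated proofs

### 5.1 One-step estimates

Fix $0<T<T_{\max}$. Unless stated otherwise, constants depend only on $(M,g_0)$, $T$ and $p$. This includes two sufficiently small constants $r_*,\delta_*\in(0,\frac12)$.

Let $t\in[0,T]$ and $\varepsilon\le\delta\le\delta_*$. A continuous $G$-invariant pseudodistance $d$ is *$\delta$-round at time $t$* if
$$B^{D_t}_{(1-\delta)\varepsilon}(x)\subseteq B^d_\varepsilon(x)\subseteq B^{D_t}_{(1+\delta)\varepsilon}(x).$$
In this subsection, $m_x$ denotes the localized measures of such a $d$, and $g=g(t)$. We also fix a smooth metric $h$, not necessarily invariant, with $\|h-g\|_{C^{10}}\le\delta$. Its distance is $\rho$. We consider points with $0<r:=\rho(x,y)\le r_*$, allowing $r\ll\varepsilon$.

**An isometry.** By homogeneity we may take $x$ to be a fixed base point, which makes all constants uniform. On a complement of its isotropy algebra, $\xi\mapsto\exp(\xi)x$ is a chart. Hence $y=\gamma_1x$, where $\gamma_s=\exp(s\xi)$ is the flow of a Killing field of local $C^4$ norm $O(r)$. Write $\gamma=\gamma_1$. Then $\gamma_\#m_x=m_y$.

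**Coordinates.** At the midpoint of the $h$-geodesic from $x$ to $y$, exponentiate the orthogonal hyperplane. Let $z=(z^1,z')$ be Fermi coordinates for the resulting hypersurface, with $z^1$ the signed distance. On a neighborhood of fixed size,
$$h=(dz^1)^2+h',\qquad \tfrac12I\le h'\le2I.$$
With $e=(1,0)$ we have $x=-re/2$ and $y=re/2$. The second fundamental form of the hypersurface vanishes at the midpoint, so $h'(y)-h'(x)=O(r^3)$.

For a coupling $(X,Y)$ of $m_x$ and $m_y$, put
$$R=\rho(X,Y),\qquad V=Y-X,\qquad W=V-re.$$
Then $|W|\le C\varepsilon$, and the bounds on $h'$ give
$$(V^1)^2+\tfrac12|V'|^2\le R^2\le(V^1)^2+2|V'|^2.\tag{3}$$
In particular, $R-V^1\le|V'|^2/V^1$ when $V^1>0$. We describe a coupling by its *excess* and its *radial spread*:
$$\mathcal E:=\mathbb E(R-V^1)\ge0,\qquad \mathcal V:=\mathbb E(W^1)^2.$$

**Lemma 8.** *For smooth $F$ on the chart,*
$$\int F\,dm_x=F(x)+\tau\Delta_gF(x)+O(\delta\tau\|F\|_{C^3}),\tag{4}$$
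$$\int F\,d(m_y-m_x)=\bigl[F+\tau\Delta_hF\bigr]_x^y+O(\delta\tau r\|F\|_{C^4}).\tag{5}$$

*Proof.* Use $g$-normal coordinates $w$ at $x$. The second moments of $m_x$ are $2\tau I+O(\delta\tau)$, and the third moments are $O(\varepsilon^3)$. The inner ball $B^{D_t}_{(1-\delta)\varepsilon}(x)$ contributes $O(\varepsilon^3)$ to the first moment.

Let $E$ be the rest of $B^d_\varepsilon(x)$, so that $m_x(E)=O(\delta)$. The involution $\exp(\xi)x\mapsto\exp(-\xi)x$ preserves the distance from $x$ for every invariant pseudodistance. It therefore preserves $E$. It has the form $w\mapsto-w+O(|w|^2)$, with Jacobian $1+O(|w|)$. Changing variables gives $\int_Ew\,dm_x=O(\delta\varepsilon^2)$, and Taylor's formula proves (4).

For (5), apply (4) to $F\circ\gamma-F$, whose $C^3$ norm is $O(r\|F\|_{C^4})$. Then use $\|(\Delta_g-\Delta_h)F\|_{C^1}\le C\delta\|F\|_{C^3}$. ∎

Let $q_h$ be the value of $\operatorname{tr}(J_e^2)$ for $h$ at the midpoint. Integrals of tensors are taken on the unit tangent of the geodesic from $x$ to $y$.

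**Lemma 9.** *Every coupling satisfies*
$$\mathbb ER=r-\tau\int\mathrm{Ric}_h-\frac{\tau r^3q_h}{12}+\mathcal E+O\bigl(\tau r(\delta+r^3)\bigr),\tag{6}$$
*as well as*
$$\mathcal V\le8\tau(1+C\delta),\quad |\mathbb EW|\le C\tau r,\quad \mathbb E|V'|^2\le C\mathcal E,\quad \mathbb E|W|\le C(\min(r,\varepsilon)+\mathcal E).\tag{7}$$

*Proof.* Along the geodesic $s\mapsto se$, the Hessian $H$ of $z^1$ solves the Riccati equation $H'+H^2+J_e=0$ with $H(0)=0$. Thus $H=-sJ_e+O(s^2)$, and
$$(\Delta_hz^1)'=-\mathrm{Ric}_h(e,e)-s^2q_h+O(|s|^3).$$
Integrate over $[-r/2,r/2]$ and apply (5) to $z^1$ to obtain (6).

By (4), both $X^1-x^1$ and $Y^1-y^1$ have second moment $2\tau(1+O(\delta))$. This bounds $\mathcal V$. Applying (5) to each coordinate bounds $\mathbb EW$. By (3), $|V'|^2\le4R(R-V^1)$. Finally, $|W|\le r+2R$, $\mathbb ER\le2r+\mathcal E$, and $|W|\le C\varepsilon$. ∎

Our barriers will use the costs
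$$c_j=D_0^{\,j}\quad(j=2,4,6),\qquad c_3(x,\exp^{g_0}_xw)=q(w)/|w|_{g_0}.$$
Write $I_j=\mathbb E\,c_j(X,Y)-c_j(x,y)$, and let $\tilde q=q(e)/|e|_{g_0}$, evaluated at $x$.

**Lemma 10.** *Every coupling satisfies*
$$\begin{aligned}
I_2&\ge c\,\mathcal V-C(\tau r+\mathcal E),\\
I_3&=3r\tilde q\,\mathcal V+O\bigl(\tau r(r+\varepsilon)+\varepsilon\mathcal V+\mathcal E\bigr),\\
|I_j|&\le C\bigl(\tau r(r+\varepsilon)^{j-3}+\varepsilon\mathcal E\bigr)\qquad(j=4,6).
\end{aligned}$$

*Proof.* Put $\phi(X,V)=c_j(X,X+V)$. This is a $j$-homogeneous function, smooth away from zero, evaluated at $(\exp^{g_0}_X)^{-1}(X+V)=V+O(|V|^2)$. Hence $|\partial_X^a\partial_V^b\phi|\le C|V|^{j-b}$ for $a+b\le3$. Therefore
$$\phi(X,V)-\phi(x,re)=[\phi(X,re)-\phi(x,re)]+[\phi(x,V)-\phi(x,re)]+O\bigl(\varepsilon(r+\varepsilon)^{j-1}|W|\bigr).$$
By (4), the first bracket has mean $O(\tau r^j)$. By (7), so does the linear Taylor term of the second bracket. Using (7) and $(r+\varepsilon)\min(r,\varepsilon)\le2r\varepsilon$, we obtain
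$$I_j=\mathbb E\int_0^1(1-s)\,\partial_V^2\phi(x,re+sW)[W,W]\,ds+O\bigl(\tau r(r+\varepsilon)^{j-2}+\varepsilon\mathcal E\bigr).$$

For $j=2$, the Hessian is uniformly positive definite. For $j=4,6$, it is $O((r+\varepsilon)^{j-2})$, and we use $\mathbb E|W|^2\le C\varepsilon\,\mathbb E|W|$ with (7).

For $j=3$, the Hessian is Lipschitz in $V$. Freezing it at $re$ costs $O(\varepsilon\,\mathbb E|W|^2)=O(\varepsilon\mathcal V+\mathcal E)$. By homogeneity, $\partial_{V^1}^2\phi(x,re)=6r\tilde q+O(r^2)$, and the other entries are $O(r)$. Since $r|W^1||V'|\le r^2(W^1)^2+|V'|^2$, the claim follows from (7). ∎

**Lemma 11.**

1. *There is a coupling with $|R-r|\le C|W|$, $|W|\le C\varepsilon r$, and $\mathcal E+r^{-1}\mathbb E|W|^2\le C\tau r(\delta+r^3)$.*
2. *There is a coupling with $\mathcal E+r|8\tau-\mathcal V|\le C\bigl(\tau r(\delta+r^3)+\varepsilon\mathcal V\bigr)$.*

*Proof.* Choose a local parametrization $\Psi:T_xM\to M$ with $\Psi(0)=x$ and $d\Psi_0=I$ that pulls $\alpha$ back to a multiple of Lebesgue measure. It is obtained from any chart by integrating the density along one coordinate. For a suitable $C$, the set
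$$U=\Psi\bigl(\{|w|_g\le(1-C\delta)\varepsilon\}\bigr)$$
lies in $B^d_\varepsilon(x)$ and has $m_x$-measure $1-O(\delta)$.

Let $X$ have law $m_x$. Any $g$-orthogonal map $Q$ of $T_xM$ defines a coupling by
$$Y=\gamma\Psi Q\Psi^{-1}X\quad\text{on }U,\qquad Y=\gamma X\quad\text{off }U.$$
Off $U$ we have $W=O(\varepsilon r)$. The matrices of $g$ at $x$ and $y$ differ by $O(r^3+\delta r)$. So there is a $g$-isometry $P:T_xM\to T_yM$ with matrix $I+O(r^3+\delta r)$.

*Part 1.* Take $Q=(d\gamma)^{-1}P=I+O(r)$. The map $\gamma\Psi Q\Psi^{-1}$ is $O(r)$-close to the identity in $C^2$, and its derivative at $x$ is $P$. Hence $W=O(\varepsilon r(r^2+\delta))$ on $U$, and $\mathbb E|W|^2\le C\tau r^2(\delta+r^4)$. Since $V^1\ge r/2$, (3) gives $0\le R-V^1\le2|W|^2/r$. The claims follow.

*Part 2 for $r\ge L\varepsilon$.* Here $L$ is a constant large enough to force $V^1\ge r/2$. Take $Q=(d\gamma)^{-1}P\sigma$, where
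$$\sigma w=w-2\frac{g(w,e)}{g(e,e)}\,e=w-\bigl(2w^1+O(\delta|w|)\bigr)e.$$
On $U$ we obtain
$$V'=O\bigl(\varepsilon(r^3+\delta r)+\varepsilon^2\bigr),\qquad W^1=-2(X^1-x^1)+O\bigl(\varepsilon(\delta+r^3)\bigr).$$
Thus $\mathcal V=8\tau(1+O(\delta+r^3))\ge\tau$. Also
$$\mathcal E\le2r^{-1}\mathbb E|V'|^2\le C\tau r(\delta+r^4)+C\varepsilon^4/r,$$
and the last term is $O(\varepsilon\mathcal V)$.

*Part 2 for $r<L\varepsilon$.* We move a little mass a long way along the flow $\gamma_s$. Let $Z$ be uniform on $B^{D_t}_{\varepsilon/4}(x)$. Put $N=c\varepsilon/r$, with $c$ so small that $\gamma_sZ\in B^{D_t}_{\varepsilon/2}(x)$ for $0\le s\le N$. Let $\omega$ be independent of $Z$ and uniform on $[0,N]$. Put
$$\zeta=\min(1,N/2),\qquad \omega'=\omega-\zeta\pmod N.$$
The law $\nu$ of $\gamma_\omega Z$ satisfies $\kappa\nu\le m_x$ for a constant $\kappa\in(0,1)$. With probability $\kappa$, take $(X,Y)=(\gamma_\omega Z,\gamma_{1+\omega'}Z)$. Transport the remaining mass $m_x-\kappa\nu$ by $\gamma$. This is a coupling because $\omega'$ is also uniform.

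In it, $Y=\gamma_SX$ for a random time $S\ge0$ with
$$\mathbb ES=1,\qquad \operatorname{Var}S=\kappa\zeta(N-\zeta)\ge c\varepsilon/r\ge c/L.$$
Within distance $O(\varepsilon)$ of $x$, the Killing field equals $re+O(\varepsilon r)$. Hence $V=S(re+O(\varepsilon r))$. By (3), $\mathcal E\le C\tau r$. For small $\delta_*$ we also have $\mathcal V\ge\frac14r^2\operatorname{Var}S\ge c\varepsilon r$. Together with (7), this gives $\mathcal E+r|8\tau-\mathcal V|\le C\tau r\le C\varepsilon\mathcal V$. ∎

For a smooth family $h_t$ with bounded derivatives, the squared distance is smooth near the diagonal and vanishes there to second order. The first variation formula therefore gives
$$\rho_{t+\tau}(x,y)=r+\frac\tau2\int\partial_th+O(\tau^2r).\tag{8}$$
Fix a smooth nondecreasing $\ell:[0,\infty)\to[0,1]$ such that $\ell(s)\le s$, $\ell(s)=s$ for $s\le r_*/2$, and $\ell$ is constant on $[r_*,\infty)$.

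**Lemma 12.** *Let $h=g$ and $t+\tau\le T$.*

1. *For all $x,y\in M$ and every coupling, $\mathbb E\,\ell(R)\ge(1-C\tau(\delta+z))\,z$, where $z=\ell(D_{t+\tau}(x,y))$.*
2. *If $r\le r_*$, some coupling satisfies $(\mathbb ER^p)^{1/p}\le(1+C\tau(\delta+r))\,D_{t+\tau}(x,y)$.*

*Proof.* For $r\le r_*/4$, part 1 follows from (6), (8) and $\mathcal E\ge0$. For larger $r$, the function $\ell\circ D_t$ has bounded derivatives near $(t,x,y)$. By Taylor's formula and (4), $\mathbb E\,\ell(R)=z+O(\tau)$. This suffices because now $z\ge c$.

For part 2, use Lemma 11(1). Expanding $R^p$ about $r$ gives $(\mathbb ER^p)^{1/p}\le\mathbb ER+Cr^{-1}\mathbb E|W|^2$. Now apply (6) and (8). ∎

### 5.2 Proof of Theorem 2

For constants $A,B\ge1$ chosen below, put
$$\Lambda(t)=Ae^{At},\qquad\lambda(t)=\varepsilon e^{Bt},\qquad\Phi_t(z)=z\,(1+\Lambda(t)z)^{-(p-1)/p}.$$
The function $\Phi_t$ is increasing, and $\Phi_t(\theta z)\ge\theta\Phi_t(z)$ for $0\le\theta\le1$. Its $p$th power is convex, since $(z,w)\mapsto z^pw^{1-p}$ is convex. For $0<z\le1$,
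$$\partial_t\log\Phi_t(z)=-\frac{p-1}p\,\frac{A\Lambda z}{1+\Lambda z}\le-\frac{p-1}{2p}Az.\tag{9}$$

We prove by induction that, at $t=k\tau$,
$$e^{-\lambda(t)}\,\Phi_t(\ell(D_t))\le d_k\le e^{\lambda(t)}D_t.\tag{10}$$
This holds for $k=0$. If it holds at $t$ and $\varepsilon$ is small, then $d_k$ is $\delta$-round with $\delta=C_A\lambda(t)$. Here $C_A$ depends on $A$ but not on $B$.

Let $z=\ell(D_{t+\tau}(x,y))$. Jensen's inequality and Lemma 12(1) give
$$d_{k+1}(x,y)\ge e^{-\lambda(t)}\,e^{-C\tau(\delta+z)}\,\Phi_t(z),$$
with $C$ independent of $A$ and $B$. By (9), the lower bound in (10) propagates if $A\ge2Cp/(p-1)$ and $B\ge CC_A$.

For nearby points, Lemma 12(2) gives
$$d_{k+1}\le e^{\lambda(t)}\bigl(1+C\tau(\delta+D_t)\bigr)D_{t+\tau}.$$
Subdivide a minimizing $g(t+\tau)$-geodesic into arbitrarily short pieces. The triangle inequality yields $d_{k+1}\le e^{\lambda(t)}(1+C\tau\delta)D_{t+\tau}$ everywhere, so the upper bound also propagates.

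We choose $A$, then $B$, and then $\varepsilon_0$ so small that $\delta\le\delta_*$ on $[0,T]$. The theorem follows from (10). ∎

### 5.3 Proof of Theorem 3

**Step 1: quadratic forms touching $q$.** In this step, norms refer to $g_0$. Fix a unit vector $v_0$ and put $Q(w)=q(w)/|w|^2$. There are smooth symmetric tensors $b^\pm$, with derivatives bounded independently of $v_0$, such that
$$b^+(w,w)\le Q(w)\le b^-(w,w)\quad\text{on }TM,\qquad\text{with equality at }v_0.$$
To construct them, extend $v_0$ to a local unit field $E$, and let $b_0$ be half the fiberwise Hessian of $Q$ at $E$. By Euler's identities, $b_0(w,w)$ and $Q(w)$ agree to first order at $w=\pm E$. Hence
$$|b_0(w,w)-Q(w)|\le C\bigl(|w|^2-\langle w,E\rangle^2\bigr).$$
Take $b^\pm=b_0\mp C(g_0-E^\flat\otimes E^\flat)$ locally, and glue it to $\mp Cg_0$ with a cutoff.

**Step 2: barriers.** Let $\rho^\pm_t$ be the distance of $h_t^\pm=g(t)-2t^2b^\pm$, and let $s_0=r_*/2$. On $\Omega=\{D_0\le2s_0\}$ define
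$$u_t^\pm=(1\pm\lambda(t))\,\rho_t^\pm-\frac t{12}c_3\pm\bigl(A_1c_6+A_2\,t\,c_4-A_3\,\varepsilon\,c_2\bigr),$$
where
$$\lambda(t)=A_4(t^{5/2}+\varepsilon)e^{A_4t},\qquad A_1=2s_0^{-5}.$$
We will choose $A_2,A_3\ge1$, then $A_4\ge A_3$, and finally small $t_0$ and $\varepsilon_0$. Constants written $C$ or $c$ do not depend on the $A_i$.

We claim that, for a constant $C_1$ and all $t=k\tau\le t_0$,
$$u_t^-\le d_k\le u_t^+\ \text{ on }\Omega,\qquad d_k\ge e^{-C_1t}\ell(D_t)\ \text{ on }M\times M.\tag{11}$$
This holds for $k=0$, because $A_4\ge A_3$. Assume it holds at $t$.

The last bound in (11) confines the $\varepsilon$-balls of $d_k$ to $\{D_t\le2\varepsilon\}$. The barriers then show that $d_k$ is $\delta$-round with
$$\delta=C_0(\lambda+t^2).$$
Here $C_0\ge1$ may depend on $A_1,A_2,A_3$, but not on $A_4$. Enlarge it so that $\|h_t^\pm-g(t)\|_{C^{10}}\le\delta$. Lemma 12(1) now propagates the last bound in (11), for a suitable $C_1$.

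**Step 3: the main cancellation.** Let $0<D_0(x,y)\le s_0$. Fix a sign and apply Section 5.1 with $h=h_t^\pm$. For the minus sign, take an arbitrary coupling. For the plus sign, take the coupling of Lemma 11(2). Since $(X,Y)\in\Omega$, the barriers propagate at $(x,y)$ once we show that
$$\pm\bigl(\mathbb E\,u_t^\pm(X,Y)-u_{t+\tau}^\pm(x,y)\bigr)\le0.\tag{12}$$
The left side equals $\pm Z_1+Z_2$, where, evaluating at $(x,y)$,
$$\begin{aligned}
Z_1&=(1\pm\lambda(t))(\mathbb ER-\rho^\pm_{t+\tau})-\frac t{12}I_3+\frac\tau{12}c_3,\\
Z_2&=-(\lambda(t+\tau)-\lambda(t))\,\rho^\pm_{t+\tau}+A_1I_6+A_2tI_4-A_2\tau c_4-A_3\varepsilon I_2.
\end{aligned}$$

Let $v=e/|e|_{g_0}\in T_xM$, and abbreviate $q=q(v)$ and $b=b^\pm(v,v)$. Then
$$q_h=q+O(r+t),\qquad\tilde q=q+O(t),\qquad c_3=r^3(q+O(r+t)).$$
Since $\mathrm{Ric}_h=\mathrm{Ric}_{g(t)}+O(\delta)$, (8) gives
$$\rho^\pm_{t+\tau}=r-\tau\int\mathrm{Ric}_h-2t\tau rb+O\bigl(\tau r(\delta+tr)\bigr).$$
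Insert this, (6), and Lemma 10 into $Z_1$. The Ricci terms cancel. So do the terms $\tau r^3q/12$, up to an error $O(\lambda\tau r)$. Using $\lambda+t^2\le\delta$, we are left with
$$\begin{aligned}
Z_1={}&(1\pm\lambda)\mathcal E+2t\tau r(b-q)+\frac{trq}4(8\tau-\mathcal V)\\
&+O\bigl(\tau r(\delta+r^3+tr)+\varepsilon\mathcal V+t\mathcal E\bigr).
\end{aligned}$$
For the minus sign, $b\ge q$ and $8\tau-\mathcal V\ge-C\delta\tau$. For the plus sign, $b\le q$, and Lemma 11(2) bounds both $\mathcal E$ and $r|8\tau-\mathcal V|$. Thus in both cases
$$\pm Z_1\le-\tfrac12\mathcal E+C\bigl(\tau r(\delta+r^3+tr)+\varepsilon\mathcal V+t\mathcal E\bigr).\tag{13}$$

**Step 4: choosing the constants.** Lemma 10 and the convexity of $\lambda$ give
$$\begin{aligned}
Z_2\le{}&\tau r\bigl(-\tfrac12\lambda'(t)-cA_2r^3+CA_1r^3+CA_2tr\bigr)-cA_3\varepsilon\mathcal V\\
&+C(A_1+A_2+A_3)\,\varepsilon\,(\tau r+\mathcal E).
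\end{aligned}\tag{14}$$
Add (13) and (14). Choose $A_3$ so that the coefficient of $\varepsilon\mathcal V$ is nonpositive. Choose $A_2$ so that the coefficient of $\tau r^4$ is at most $-1$. Young's inequality gives
$$C(1+A_2)\,tr\le r^3+C't^{3/2}.$$
For small $t_0$ and $\varepsilon_0$, the coefficient of $\mathcal E$ is negative. Since $\varepsilon\le\lambda$, we conclude that
$$\pm Z_1+Z_2\le\tau r\bigl(C_2(\lambda+t^{3/2})-\tfrac12\lambda'\bigr),$$
where $C_2$ is independent of $A_4$. Now $\lambda'\ge A_4(\lambda+t^{3/2})$, so taking $A_4\ge2C_2$ proves (12).

**Step 5: conclusion.** We have shown that $d_{k+1}\le u^+_{t+\tau}\le2D_0$ near the diagonal. By the triangle inequality, $0\le d_{k+1}\le2D_0$ everywhere. On $\{s_0\le D_0\le2s_0\}$, the choice of $A_1$ ensures that $u^-_{t+\tau}\le0$ and $u^+_{t+\tau}\ge2D_0$ when $t_0$ and $\varepsilon_0$ are small. This completes the induction for (11).

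Finally, take $y=\exp_x^{g_0}(sv_0)$. By the first variation formula,
$$\rho_t^\pm(x,y)=D_t(x,y)-t^2s\,q(v_0)+O\bigl(t^2s(s+t)\bigr).$$
Also $c_3(x,y)=s^3q(v_0)$. Both $t^2s$ and $ts^3$ are at most $t^{5/2}+s^5$, so (11) gives the theorem. ∎

### 5.4 Proofs of Proposition 6 and Theorem 7

Let $\mu_x$ be the uniform measure on the geodesic ball of radius $\theta$ about $x$. Let $\sigma$ be the reflection exchanging two points $x\ne y$. Points on the side of $x$ are closer to $x$ than to $y$, so
$$\mu_x-\mu_y=\nu-\sigma_\#\nu,\tag{15}$$
where $0\le\nu\le\mu_x$ is carried by that side.

Suppose the mirror is $\{\beta=0\}$ and $\beta(x)>0$. Then $\mathsf A_\theta f(x)=\int f\,d\nu$ for every profile $f$. This has two consequences.

- **(a)** $\mathsf A_\theta$ preserves inequalities between profiles on $\{\beta\ge0\}$.
- **(b)** For the cost $2f(D_0/2)$, the coupling that reflects $\nu$ and fixes $\mu_x-\nu$ has cost $2\mathsf A_\theta f(x)$.

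*Proof of Proposition 6.* We prove by induction that $d_k=2f_k(D_0/2)$, that $f_k$ is nondecreasing, and that $f_k$ is $1$-Lipschitz on $(M,d_k)$. These statements hold for $k=0$.

Assume them for $k$. The $\varepsilon$-balls of $d_k$ are then geodesic balls of radius $\theta_k$. This radius is finite on $\mathbb H^n$, because $|f_k-\beta|\le\sum_{j<k}\theta_j$. Testing couplings against $f_k$ gives
$$|f_{k+1}(x)-f_{k+1}(y)|\le d_{k+1}(x,y).$$
By (b), equality holds for pairs symmetric about $\{\beta=0\}$. Every pair is congruent to such a pair, so $d_{k+1}=2f_{k+1}(D_0/2)$.

For monotonicity, let $\beta(x)>\beta(y)$, and let $\sigma$ exchange $x$ and $y$. The function $\sin\beta$ is linear in the ambient space, as is $\sinh\beta$ in the hyperboloid model. Hence $\beta-\beta\circ\sigma$ has constant sign on each side of the mirror of $\sigma$. It is positive at $x$, so (15) gives $f_{k+1}(x)\ge f_{k+1}(y)$. ∎

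For profiles, write $\|f\|_*=\sup_{\beta\ne0}|f(\beta)/\beta|$.

**Lemma 13.** *Fix $\bar s>0$ and $\kappa\in(0,1]$. For finite sequences of radii $\theta_j$ with $s:=\kappa\sum_j\theta_j^2/(2(n+2))\le\bar s$,*
$$\Bigl\|\prod_j(1-\kappa+\kappa\mathsf A_{\theta_j})\,\beta-F_s\Bigr\|_*\to0$$
*uniformly as $\max_j\theta_j\to0$. Moreover, $s\mapsto F_s$ is continuous in $\|\cdot\|_*$. For $s\le\bar s$, the ratio $F_s(\beta)/\beta$ extends continuously to $\beta=0$ and lies between two positive constants.*

*Proof.* On $S^n$, use the equivalent norm $\sup|f/\sin\beta|$. The operators $\mathsf A_\theta$ have property (a), and so does $e^{s\Delta}$ by the maximum principle. They all multiply $\sin\beta$ by a number in $[0,1]$, so they are contractions in this norm.

Applying the Weierstrass theorem to $\arcsin(z)/z$, we can approximate $\beta$ in this norm by odd polynomials in $\sin\beta$. These are finite sums of odd zonal harmonics. By the Funk–Hecke formula and Taylor expansion, $\mathsf A_\theta$ multiplies harmonics of degree $l$ by
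$$1-\frac{l(l+n-1)}{2(n+2)}\theta^2+O_l(\theta^4).$$
This proves the convergence and continuity statements. For the bounds, comparison gives
$$e^{-ns}\sin\beta\le F_s\le\tfrac\pi2e^{-ns}\sin\beta\qquad(\beta\ge0).\tag{16}$$

On $\mathbb H^n$ we have $\Delta\beta=(n-1)\tanh\beta$, so
$$F_s=\beta+(n-1)\int_0^se^{u\Delta}\tanh\beta\,du.\tag{17}$$
Thus $F_s\ge\beta$ for $\beta\ge0$, and all derivatives of $F_s$ of positive order are bounded for $s\le\bar s$. This gives the continuity and the bounds.

Apply (5) with $\varepsilon=\delta=\theta$, after subtracting a constant from $F_s$. It shows that
$$(1-\kappa+\kappa\mathsf A_\theta)F_s-F_{s+\kappa\theta^2/(2(n+2))}$$
has Lipschitz constant $O(\theta^3)$. By Lemma 12(2), $\mathsf A_\theta$ multiplies Lipschitz constants by at most $1+C\theta^2$. Telescoping gives a total error with Lipschitz constant $O(\max_j\theta_j)$. The Lipschitz constant of a profile bounds its norm $\|\cdot\|_*$. ∎

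*Proof of Theorem 7.* Put $s_k=\sum_{j<k}\theta_j^2/(2(n+2))$. Fix $\bar s$, and let $c\le F_s(\beta)/\beta\le C$ for $s\le\bar s$.

Suppose that $s_k\le\bar s$ and $\theta_j\le2\varepsilon/c$ for $j<k$. For small $\varepsilon$, Lemma 13 gives $f_k(\beta)/\beta\ge c/2$, and hence $\theta_k\le2\varepsilon/c$. By induction, $\|f_k-F_{s_k}\|_*=o(1)$ uniformly while $s_k\le\bar s$. Therefore
$$\varepsilon=2f_k(\theta_k/2)=\theta_k\,(a(s_k)+o(1)).$$
Equivalently, $\tau=(a(s_k)^2+o(1))(s_{k+1}-s_k)$. So $s_k$ eventually exceeds $\bar s$, and until then $k\tau=t(s_k)+o(1)$. This proves convergence to $d^{(t)}$.

*The sphere.* By (16), $e^{-ns}\le a(s)\le\frac\pi2e^{-ns}$. The Bakry–Émery (1985) gradient estimate on $S^n$ states that $\operatorname{Lip}(e^{s\Delta}f)\le e^{-(n-1)s}\operatorname{Lip}(f)$, so also $a(s)\le e^{-(n-1)s}$. The spectral expansion gives
$$e^{ns}F_s\to b\sin\beta\ \text{ in }C^1,\qquad b=\frac{\int\beta\sin\beta\,d\alpha}{\int\sin^2\beta\,d\alpha}>1.$$
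The bounds $e^{-ns}\le a(s)\le e^{-(n-1)s}$ are thus strict for large $s$. Integrating their squares gives the bounds on $T_n$. Moreover, $T_n-t(s)\sim a(s)^2/(2n)$ and $2F_s(D_0/2)/a(s)\to2\sin(D_0/2)$. This is the asserted chordal limit.

It remains to count the steps. We have $\mathsf A_\theta\sin\beta=\mu(\theta)\sin\beta$, where $\mu(\theta)$ is the mean of the cosine of the distance to the center of a $\theta$-ball. Thus $0\le\mu(\theta)\le1-c\theta^2$. Put $\Gamma_k=\prod_{j<k}\mu(\theta_j)$. By (a),
$$\Gamma_k\sin\beta\le f_k\le\tfrac\pi2\Gamma_k\sin\beta\qquad(\beta\ge0).$$
If $\theta_k=\pi$, then $d_{k+1}=0$. Otherwise $\varepsilon=2f_k(\theta_k/2)\le\frac\pi2\Gamma_k\theta_k$, and so $\Gamma_{k+1}^2\le\Gamma_k^2-c\varepsilon^2$ with $c=c(n)$. At the last index with $s_k\le\bar s$, we have $\Gamma_k\le a(\bar s)+o(1)$. Hence
$$t(\bar s)-o(1)\le\tau N_\varepsilon\le t(\bar s)+C(n)\,a(\bar s)^2+o(1).$$
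Let $\varepsilon\to0$, and then $\bar s\to\infty$.

*Hyperbolic space.* The profile
$$H(\beta)=\frac{K_n}{n-1}\int_0^\beta\cosh^{1-n}u\,du$$
is harmonic and tends to $\pm1$ at $\pm\infty$. Let $\beta_u$ be the diffusion with generator $\partial_\beta^2+(n-1)\tanh\beta\,\partial_\beta$. The bounded martingale $H(\beta_u)$ converges. The diffusion is nondegenerate and cannot have a finite limit, so $\beta_u\to\pm\infty$ almost surely. It follows that $e^{u\Delta}\tanh\beta\to H$ pointwise, and then locally in $C^1$ by interior parabolic estimates.

By (17), $F_s/s\to(n-1)H$ and $a(s)\sim K_ns$. Hence $t(s)\sim K_n^2s^3/3$ and $a(s(t))\sim(3K_nt)^{1/3}$. This proves part 2. ∎

### 5.5 Proof of Theorem 5

Theorem 2 covers $p>1$. Euclidean space is a fixed point of LT-WT, since the Wasserstein distance between translates of a measure is the length of the translation.

Now let $p=1$. If $M$ is not flat, choose a short geodesic $\eta$ with $q(\eta')>0$. By (2), its length fails to converge to its $g(t)$-length for every small $t>0$.

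If $M$ is flat but not Euclidean, it has a nontrivial torus factor. Rescale so that a shortest closed geodesic $s\mapsto se$ has length $2\pi$. It is an isometrically embedded unit circle. Define profiles on this circle by
$$f_k(\beta)=\tfrac12d_k(0,2\beta e),\qquad0\le\beta\le\tfrac\pi2.$$

By Step 2 of Section 5.3, $d_k$ is $\delta_*$-round for $k\tau\le t_0$. Hence $m_x^k$ dominates a fixed multiple $\kappa>0$ of the uniform probability measure on the cylinder
$$\{x+se+w:\ |s|\le\varepsilon/4,\ w\perp e,\ |w|\le\varepsilon/4\}.$$
For $x,y$ on the circle, couple the cylinder parts by keeping $w$ fixed and using coupling (b) along the circle. Translate the remaining mass. Since $d_k$ is translation invariant, this yields
$$f_{k+1}\le(1-\kappa+\kappa\mathsf A_{\varepsilon/4})f_k\qquad(\beta\ge0).$$

Apply (a) and Lemma 13 on $S^1$. For a constant $\kappa'>0$ and $0<t\le t_0$, the $d_{\lfloor t/\tau\rfloor}$-length of the circle is at most $2\pi a(\kappa't)+o(1)$. By the example in Section 4, $a(\kappa't)<1$. The Ricci flow keeps this length equal to $2\pi$, so LT-WT1 does not follow it. ∎
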